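# Sharp iteration exponents for MHSS-preconditioned GMRES with noncommuting real and imaginary parts

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much GMRES accelerates the modified Hermitian and skew-Hermitian splitting (MHSS) iteration for $(W+\mathrm iT)x=f$ in the worst case. Here $W$ and $T$ are real symmetric matrices that need not commute, $W$ is positive definite with condition number $\kappa$, and $aW\preceq T\preceq bW$ for fixed $0\le a\le b\le\infty$. We find the smallest sector containing the field of values of every such split-preconditioned matrix. Its opening $\Phi$ is explicit and is at least $\sqrt2$ times the opening for commuting matrices. For large $\kappa$, exact inner solves and the best fixed shift, the worst-case number of GMRES steps per digit of the preconditioned residual, over matrices of all orders, is of exact order $\kappa^{\pi/(4\pi-2\Phi)}$. Under an additional regularity condition, which does not require commutativity, an exponent of at most $1/3$ suffices.

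**Keywords** Complex symmetric matrix · MHSS preconditioner · GMRES · Field of values · Worst-case convergence

**Mathematics Subject Classification** 65F08 · 65F10 · 15A60 · 30E10

## 1 Introduction

This paper concerns the linear system

$$Ax=f,\qquad A=W+\mathrm iT, \tag{1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W\succ0$ and $T\succeq0$. Starting from the HSS method [3], Bai, Benzi and Chen [1] proposed the following scheme, whose two subsystems have real positive definite matrices.

**The MHSS iteration method.** Given $\alpha>0$ and $x^{(0)}$, solve for $k=0,1,\dots$

$$\begin{cases}(\alpha I+W)x^{(k+1/2)}=(\alpha I-\mathrm iT)x^{(k)}+f,\\ (\alpha I+T)x^{(k+1)}=(\alpha I+\mathrm iW)x^{(k+1/2)}-\mathrm if.\end{cases}$$

Let $\gamma_{\min},\gamma_{\max}$ be the extreme eigenvalues of $W$, and put $\kappa=\gamma_{\max}/\gamma_{\min}$ and $\alpha_\star=\sqrt{\gamma_{\min}\gamma_{\max}}$. The analysis in [1] gives $O(\kappa^{1/2})$ steps per digit at $\alpha=\alpha_\star$. It gives no better order when $(\alpha I+W)(\alpha I+T)$ is used to precondition GMRES [11]. Yet the GMRES counts reported there grow roughly like $\kappa^{1/4}$ in all three examples, including one in which $WT\ne TW$.

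What relation between $W$ and $T$ guarantees such a gain, and how large a gain does it guarantee?

We answer this question in terms of the bounds

$$aW\preceq T\preceq bW. \tag{2}$$

In structural dynamics these are bounds on the loss factor. Throughout, $0\le a\le b\le\infty$, with $a<\infty$ and $b>0$, and $b=\infty$ means that no upper bound is imposed. A real symmetric pair with $W\succ0$ satisfying (2) is called *admissible*. Define

$$\phi(\tau)=\arccos\frac{1-\tau}{\sqrt{1+\tau^2}},\qquad \Phi=\phi(b)-\phi(a),\qquad \theta=\frac{\pi}{4\pi-2\Phi}, \tag{3}$$

with $\phi(\infty)=\pi$. For fixed $a,b$, we show that GMRES with shift $\alpha_\star$ reduces the split-preconditioned residual by a factor $\varepsilon$ in $O(\kappa^\theta\log(1/\varepsilon))$ steps. For large $\kappa$, we construct an admissible pair whose worst-case count is at least of this order for *every* shift.

If $W$ and $T$ commute, the preconditioner is positive definite and does not change the arguments of the eigenvalues. The relevant angle and exponent are then

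$$\Phi_0=\arctan b-\arctan a,\qquad \theta_0=\frac{\pi}{4\pi-2\Phi_0}. \tag{4}$$

We shall see that $\theta>\theta_0$ whenever $a<b$. An analysis by simultaneous diagonalization therefore predicts the wrong worst-case power of $\kappa$, however close $a$ and $b$ are. We also show that a regularity condition of any fixed positive order restores the exponent $\theta_0$.

**Table 1** Values of the two exponents

| $[a,b]$ | $a=b$ | $[0,1]$ | $[2-\sqrt3,2+\sqrt3]$ | $[0,2+\sqrt3]$ | $[0,\infty]$ |
|---|---|---|---|---|---|
| $\theta$ | $1/4$ | $1/3$ | $1/3$ | $2/5$ | $1/2$ |
| $\theta_0$ | $1/4$ | $2/7$ | $3/10$ | $6/19$ | $1/3$ |

The closest earlier work known to us is that of Zhang and White [15] on GMRES-accelerated ADMM. They observe $\kappa^{1/4}$ behavior, explain it under assumptions on nonnormality and on the complex eigenvalues, and give an example requiring order $\kappa^{1/2}$ steps. The last column of Table 1 is the MHSS analogue of that example. Elman-type estimates [5] also give only $\kappa^{1/2}$ here.

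The link between spectral geometry and iteration counts is classical [8]. Chen et al. [6] recently determined the complexity for normal matrices whose spectrum lies in a truncated sector, and their result gives the upper bound with exponent (4) for commuting pairs. The contribution here is to find the sector that MHSS produces without commutativity, to show that it contains the whole field of values, and to show that no shift avoids the resulting cost. The PMHSS method [2] attains rates independent of $\kappa$ by solving systems with combinations of $W$ and $T$. Our lower bounds concern the MHSS preconditioner, not the difficulty of (1) itself.

Section 2 determines the sector, and Sect. 3 proves the convergence bounds. Section 4 discusses implementation, Sect. 5 treats the model problems of [1], and Sect. 6 concludes.

All norms are Euclidean, and arithmetic and inner solves are exact. We write $F(X)=\{z^*Xz:\|z\|=1\}$ for the field of values. The letter $C$ denotes positive constants, possibly different at each occurrence, that depend only on the parameters fixed in the statement at hand. They never depend on $n,\kappa,\alpha$ or $\varepsilon$.

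## 2 The MHSS-preconditioned matrix

Put $\nu=c+\mathrm is=e^{\mathrm i\pi/4}$. We keep $c$ and $s$ distinct for use in Sect. 6. Since $\bar\nu A=\bar\nu W+\nu T$, the split-preconditioned matrix is a scalar multiple of

$$K(\alpha)=\alpha(\alpha I+W)^{-1}(\bar\nu W+\nu T)(\alpha I+T)^{-1}.$$

The MHSS iteration matrix is similar to $I-\sqrt2K(\alpha)$. Multiplying $W$, $T$ and $\alpha$ by the same positive number leaves $K$ unchanged.

Let $\xi_a=\arctan\sqrt a$ and $\xi_b=\arctan\sqrt b$, and set

$$p=\cos\xi_a\cos\xi_b,\qquad q=\sin\xi_a\sin\xi_b,\qquad d=\sin(\xi_b-\xi_a),\qquad \zeta_\pm=\bar\nu p+\nu q\pm\mathrm id. \tag{5}$$

The numbers $\zeta_\pm$ are nonzero and lie in the closed right half-plane. Let $\Sigma$ be the closed sector $\arg\zeta_-\le\arg\lambda\le\arg\zeta_+$.

To compute its opening, use the factorization

$$\nu\zeta_\pm=(\cos\xi_b\pm\mathrm i\nu\sin\xi_b)(\cos\xi_a\mp\mathrm i\nu\sin\xi_a).$$

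The quotient $(1+\mathrm i\nu\sqrt\tau)/(1-\mathrm i\nu\sqrt\tau)$ is a positive multiple of $1-\tau+2\mathrm ic\sqrt\tau$, whose argument is $\phi(\tau)$. Hence $\Sigma$ has opening $\Phi$. Moreover,

$$\phi'(\tau)=\frac{1+\tau}{\sqrt{2\tau}\,(1+\tau^2)}\ge\frac{\sqrt2}{1+\tau^2},$$

so that $\Phi\ge\sqrt2\,\Phi_0$.

**Theorem 2.1** *Let $(W,T)$ be admissible, let $\alpha>0$ and put $K=K(\alpha)$. Then $F(K)\subset\Sigma$. In addition, for all $z\in\mathbb C^n$,*

$$\operatorname{Re}z^*Kz\ge c\,\big(\delta_\alpha\|z\|^2+\|Kz\|^2\big),\qquad \delta_\alpha=\min_{\gamma\in\operatorname{sp}(W)}\frac{\alpha\gamma}{(\alpha+\gamma)^2}. \tag{6}$$

*Proof* We may take $\alpha=1$. For finite $\tau\in[a,b]$,

$$d^2\tau-(p\tau-q)^2=(\tau\cos^2\xi_a-\sin^2\xi_a)(\sin^2\xi_b-\tau\cos^2\xi_b)\ge0.$$

Thus $Z=W^{-1/2}TW^{-1/2}$ satisfies $(qI-pZ)^2\preceq d^2Z$. The Cauchy–Schwarz inequality then gives, for all vectors $x$ and $u$,

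$$|x^*(qW-pT)u|\le d\,(x^*Tx)^{1/2}(u^*Wu)^{1/2}. \tag{7}$$

Let $\|z\|=1$, and put

$$y=Kz,\qquad \lambda=z^*y,\qquad x=(I+T)^{-1}z,\qquad u=\bar\nu x-y.$$

The equation $(I+W)y=\bar\nu Wx+\nu Tx$ yields two expressions for $y$:

$$y=\bar\nu x-u=Wu+\nu Tx. \tag{8}$$

Write

$$w=u^*Wu,\quad t=x^*Tx,\quad X=x^*Wu,\quad Y=x^*Tu,\quad \mathcal E=w+t+\|y\|^2>0.$$

From $z=x+Tx$ and (8) we obtain

$$\lambda=x^*(Wu+\nu Tx)+x^*T(\bar\nu x-u)=X-Y+2ct,$$

$$\|y\|^2=(\bar\nu x-u)^*(Wu+\nu Tx)=\nu(X-\bar Y)+\nu^2t-w.$$

The second identity says that $X-\bar Y=\bar\nu(w+\|y\|^2)-\nu t$. Taking real and imaginary parts gives

$$\operatorname{Re}\lambda=c\,\mathcal E,\qquad \operatorname{Im}X+\operatorname{Im}Y=-s\,\mathcal E,\qquad \operatorname{Im}X-\operatorname{Im}Y=\operatorname{Im}\lambda. \tag{9}$$

Therefore, by (7),

$$\big|(p+q)\operatorname{Im}\lambda-(q-p)s\,\mathcal E\big|=2\,|\operatorname{Im}(qX-pY)|\le2d\sqrt{tw}\le d\,\mathcal E.$$

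Since $\zeta_\pm=(p+q)c+\mathrm i\big((q-p)s\pm d\big)$, the number $(p+q)\lambda/\mathcal E$ lies on the segment joining $\zeta_-$ to $\zeta_+$. This proves $\lambda\in\Sigma$ when $p+q>0$. If $p+q=0$, then $(a,b)=(0,\infty)$ and $\Sigma$ is the right half-plane, so (9) suffices.

Finally, (8) gives $(I+W)u=\bar\nu x-\nu Tx$, and this vector has squared norm $1-4c^2t$. Hence $w\ge\delta_\alpha(1-4c^2t)$. As $\delta_\alpha\le1/4$, it follows that $w+t\ge\delta_\alpha$. Now (6) follows from (9). □

**Corollary 2.1** *Let $(W,T)$ be admissible, $K=K(\alpha_\star)$ and $\delta=1/(6\sqrt\kappa)$. If $\lambda\in F(K)$ or $1/\lambda\in F(K^{-1})$, then $\operatorname{Re}\lambda>0$ and $\delta\le|\lambda|\le\sqrt2$.*

*Proof* We have $c\,\delta_{\alpha_\star}=c\sqrt\kappa/(1+\sqrt\kappa)^2\ge\delta$. By (6), $\operatorname{Re}F(K)\ge\delta$ and $\operatorname{Re}F(K^{-1})\ge c$. These imply $\|K^{-1}\|\le1/\delta$ and $\|K\|\le1/c$. □

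Eigenvalues of problems of order two already show that the sector cannot be reduced.

**Theorem 2.2** *Let $0<a\le b<\infty$ and $0<\eta\le1$, and define*

$$W=\begin{pmatrix}\eta p&0\\0&(\eta q)^{-1}\end{pmatrix},\quad T=R\begin{pmatrix}\eta q&0\\0&(\eta p)^{-1}\end{pmatrix}R^T,\quad R=\begin{pmatrix}\sqrt{1-\eta^2d^2}&\eta d\\-\eta d&\sqrt{1-\eta^2d^2}\end{pmatrix}.$$

*This pair is admissible, and $\eta^{-1}K(1)$ differs by $O(\eta)$ from a normal matrix with eigenvalues $\zeta_\pm$. The implied constant is absolute.*

*Consequently, for all $a,b$ allowed in (2) and every $\alpha>0$, no smaller closed sector than $\Sigma$ contains the eigenvalues of $K(\alpha)$ for all admissible pairs.*

*Proof* We have $q/p=\sqrt{ab}$ and $d/p=\sqrt b-\sqrt a$. Multiplying out gives

$$\det(W^{-1}T)=ab,\qquad \operatorname{tr}(W^{-1}T)=\frac{2q}p+\frac{d^2}{p^2}(1-\eta^2pq)^2\le a+b.$$

Two positive numbers with product $ab$ and sum at most $a+b$ lie in $[a,b]$. So the pair is admissible.

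Put $\widehat W=W(I+W)^{-1}$ and $\widehat T=T(I+T)^{-1}$. Uniformly in $p,q,d$,

$$\widehat W=\begin{pmatrix}\eta p&0\\0&1-\eta q\end{pmatrix}+O(\eta^2),\qquad \widehat T=\begin{pmatrix}\eta q&\eta d\\\eta d&1-\eta p\end{pmatrix}+O(\eta^2).$$

Since $K(1)=\bar\nu\widehat W(I-\widehat T)+\nu(I-\widehat W)\widehat T$, we get

$$\eta^{-1}K(1)=(\bar\nu p+\nu q)I+d\begin{pmatrix}0&\nu\\-\bar\nu&0\end{pmatrix}+O(\eta).$$

The matrix multiplying $d$ is skew-Hermitian with eigenvalues $\pm\mathrm i$. For the last assertion, multiply the pair by $\alpha$ and let $\eta\to0$. The cases $a=0$ and $b=\infty$ follow by continuity of (5) in $\xi_a$ and $\xi_b$. □

This example explains why the sector widens. The preconditioner sends a mode far below the shift and a mode far above it to eigenvalues of the same small size $\eta$. A misalignment of order $\eta$ between the eigenvectors of $W$ and $T$ then couples the two modes at leading order.

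## 3 The MHSS-preconditioned GMRES method

Let $\mathcal P_k$ be the set of polynomials $P$ of degree at most $k$ with $P(0)=1$. For a given pair $(W,T)$, the worst-case GMRES count $N(\alpha,\varepsilon)$ is the least $k$ such that

$$\min_{P\in\mathcal P_k}\|P(K(\alpha))r\|\le\varepsilon\|r\|\qquad\text{for all }r\in\mathbb C^n.$$

We always assume $0<\varepsilon\le1/2$.

### 3.1 The upper bound

We use the Crouzeix–Palencia theorem [7]: if $\chi$ is a rational function without poles on $F(X)$, then

$$\|\chi(X)\|\le(1+\sqrt2)\max_{F(X)}|\chi|. \tag{10}$$

We also need polynomials that are small on a slightly enlarged sector. For the sector itself, the next lemma follows from [6, Theorem 1.3]. The enlargement is needed in Sects. 3.3 and 5. The proof follows the usual route through the Green function [6,8], with a weighted Faber polynomial of Dzyadyk's type. We write $\angle(\lambda,S)$ for the angular distance from $\lambda$ to a sector $S$.

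**Lemma 3.1** *Fix $0<\sigma\le1$, $L\ge1$, and a closed sector $S$ with vertex $0$ and opening $\psi\in[0,\pi]$ that lies in the closed right half-plane and meets the open one. Put $\beta=\pi/(2\pi-\psi)$. For $0<\delta\le1$, let $\Delta(\rho)=L\big(\rho^\sigma+(\delta/\rho)^\sigma\big)$ and*

$$E_\delta=\{\lambda:\ \operatorname{Re}\lambda\ge0,\ \ \delta\le|\lambda|\le2,\ \ \angle(\lambda,S)\le\Delta(|\lambda|)\}.$$

*Then there is $P\in\mathcal P_k$ with $k\le C\delta^{-\beta}$ and $|P|\le1/2$ on $E_\delta$, where $C$ is independent of $\delta$.*

*Proof* Decreasing $\sigma$ and doubling $L$ enlarges $E_\delta$, so we may assume $\sigma\le1/4$. The set $E_\delta$ is a closed Jordan domain. Let $g$ be the Green function of its complement with pole at infinity. We first show that

$$g(0)\ge C^{-1}\delta^\beta. \tag{11}$$

For $\delta$ bounded below, this follows by comparison with a fixed half-annulus. So let $\delta$ be small.

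Use polar coordinates $(\rho,\varphi)$ in which the complement of $S$ is $|\varphi|<\varphi_0=\pi/(2\beta)$. Put $\ell=\frac12\sin(\sigma\varphi_0)$. Then $\cos((\beta-\sigma)\varphi)\ge2\ell$ for $|\varphi|\le\varphi_0$, and $\cos((\beta+\sigma)\varphi_0)=-2\ell$. Fix $\rho_0>0$ so small that $4L\rho_0^\sigma\le1$ and

$$\cos((\beta+\sigma)\varphi)\le-\ell\qquad\text{for }\varphi_0-4L\rho_0^\sigma\le|\varphi|\le\varphi_0.$$

With $M=1/(\ell\rho_0^\sigma)$, consider the harmonic function

$$U=\rho^\beta\Big[\cos(\beta\varphi)+M\rho^\sigma\cos((\beta+\sigma)\varphi)-M(\delta/\rho)^\sigma\cos((\beta-\sigma)\varphi)\Big]$$

on the domain $D=\{\delta/\rho_0<\rho<\rho_0,\ |\varphi|<\varphi_0-2\Delta(\rho)\}$, which is disjoint from $E_\delta$. The boundary of $D$ has three parts.

- On the lateral sides, the bracket is at most $(2-\ell M/L)\Delta(\rho)\le0$.
- On the inner arc, it is at most $M(\delta/\rho_0)^\sigma-1$, which is negative for small $\delta$.
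- On the outer arc, $U\le C$ and $g\ge C^{-1}$. Indeed, for small $\delta$ the set $E_\delta$ lies in the fixed compact set
$$\{|\lambda|\le\rho_0/2\}\cup\{\operatorname{Re}\lambda\ge0,\ 0<|\lambda|\le2,\ \angle(\lambda,S)\le\tfrac32L|\lambda|^\sigma\}.$$
The unbounded component of its complement contains the fixed closed arc $\rho=\rho_0$, $|\varphi|\le\varphi_0-2L\rho_0^\sigma$.

By the maximum principle, $g\ge C^{-1}U$ in $D$. At the point $\varphi=0$, $\rho=(2M)^{1/\sigma}\delta$ of $D$ we have $U\ge\rho^\beta/2$. Harnack's inequality in $\{|\lambda|<\delta\}\cup\{\operatorname{Re}\lambda<0\}$, a domain whose shape does not depend on $\delta$, now gives (11).

Write $e^{g(0)}=1+2h$. Let $\Psi$ map $|\zeta|>1$ conformally onto the complement of $E_\delta$, with $\Psi(\infty)=\infty$ and $\Psi(1+2h)=0$. Integrating over a sufficiently large circle, define

$$Q_k(\lambda)=\frac1{2\pi\mathrm i}\oint\frac{\Psi'(\zeta)}{\Psi(\zeta)-\lambda}\,\zeta^k\Big(\frac{2h}{\zeta-1}\Big)^2d\zeta.$$

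Expansion at infinity shows that $Q_k$ is a polynomial of degree at most $k$.

Move the contour to $|\zeta|=1+h$. There is no residue if $\lambda\in E_\delta$, and there is the residue $(1+2h)^k$ if $\lambda=0$. In both cases $\Psi$ omits $\lambda$ on the open disk of radius $h$ about each point of the new contour. Koebe's quarter theorem therefore gives $|\Psi'/(\Psi-\lambda)|\le4/h$ on the contour. Since

$$\frac1{2\pi}\int_{|\zeta|=1+h}\frac{|d\zeta|}{|\zeta-1|^2}=\frac{1+h}{h(2+h)}\le\frac1h,$$

the remaining integral has modulus at most $16(1+h)^k$. Thus $P=Q_k/Q_k(0)$ has the required bound once $\big((1+2h)/(1+h)\big)^k\ge48$. By (11), this holds for some $k\le C\delta^{-\beta}$. □

**Theorem 3.1** *Fix $a$ and $b$, and let $\theta$ be given by (3). Every admissible pair satisfies*

$$N(\alpha_\star,\varepsilon)\le C\kappa^\theta\log(1/\varepsilon).$$

*Proof* Apply Lemma 3.1 with $S=\Sigma$, $\sigma=L=1$ and $\delta=1/(6\sqrt\kappa)$. Here $\beta=2\theta$, so $P$ has degree at most $C\kappa^\theta$. By Theorem 2.1 and Corollary 2.1, $F(K)\subset E_\delta$. Hence (10) gives $\|P(K)^j\|\le(1+\sqrt2)2^{-j}$ for every $j$. □

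### 3.2 The lower bound

Moving the shift away from $\alpha_\star$ shortens the range of scales on which low and high modes can be coupled. We now show that this never improves the exponent.

We use Tsuji's estimate [14, Theorem III.67] in the following form. Let $E$ be a finite union of compact curves in $0<|\lambda|<2$. If the circle $|\lambda|=\rho$ meets $E$, let $\Theta(\rho)$ be the angular length of its longest arc outside $E$. Otherwise put $\Theta(\rho)=\infty$. Then the harmonic measure $\omega$ at $0$ of the circle $|\lambda|=2$, relative to $\{|\lambda|<2\}\setminus E$, satisfies

$$\omega\le C\exp\Big(-\pi\int_0^1\frac{d\rho}{\rho\,\Theta(\rho)}\Big) \tag{12}$$

with an absolute constant $C$.

**Theorem 3.2** *Fix $a$ and $b$. There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$, some admissible pair of finite order with $I\preceq W\preceq\kappa I$ satisfies*

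$$N(\alpha,\varepsilon)\ge C^{-1}\kappa^\theta\log(1/\varepsilon)\qquad\text{for every }\alpha>0.$$

*The same bound holds for left and for right preconditioning.*

*Proof* All pairs below are admissible and satisfy $I\preceq W\preceq\kappa I$ and $T\succ0$. For such pairs, $(\alpha+\alpha^{-1})K(\alpha)$ extends to a continuous nonsingular matrix function on $[0,\infty]$. Scalar factors do not affect GMRES, so we use this extension to allow $\alpha=0$ and $\alpha=\infty$.

*Step 1.* We claim that for each $\alpha\in[0,\infty]$ there is a compact set $E$, consisting of eigenvalues of preconditioned problems of order one or two, such that

$$\max_E|P|\ge\exp(-Ck\kappa^{-\theta})\qquad\text{for all }k\text{ and all }P\in\mathcal P_k. \tag{13}$$

Fix a finite $\tau_0>0$ in $[a,b]$. For $0<\alpha<\infty$, the scalar pairs $(\gamma,\tau_0\gamma)$ with $1\le\gamma\le\kappa$ give the eigenvalues

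$$(\bar\nu+\nu\tau_0)\frac{\alpha\gamma}{(\alpha+\gamma)(\alpha+\tau_0\gamma)}.$$

They fill a radial segment, and their moduli are comparable to $\min(\gamma/\alpha,\alpha/\gamma)$. If $\alpha\notin[1,\kappa]$, the endpoints of the segment have ratio at least $\kappa/C$. This remains true for $\alpha=0$ and $\alpha=\infty$. The extremal property of Chebyshev polynomials then gives (13), because $\theta\le1/2$.

Now let $1\le\alpha\le\kappa$, and put

$$\delta_1=\min(1/\alpha,\alpha/\kappa),\qquad \delta_2=\max(1/\alpha,\alpha/\kappa),$$

so that $\delta_1\delta_2=1/\kappa$. Include the segment in $E$. Then

$$\pi/\Theta(\rho)\ge1/2\qquad\text{for }C\delta_1\le\rho\le C^{-1}. \tag{14}$$

Suppose $a<b$. For $C\delta_2\le\eta\le C^{-1}$, take the pair of Theorem 2.2 with the angles $\xi_a,\xi_b$ replaced by

$$\xi_a+C_1\delta_2/\eta,\qquad \xi_b-C_1\delta_2/\eta.$$

Choose first $C_1$ and then $C$ sufficiently large. The new angles then lie on their respective sides of the midpoint of $[\xi_a,\xi_b]$, and the new values of $p$ and $q$ are at least $\delta_2/\eta$. Hence $\operatorname{sp}(W)\subset[\delta_2,1/\delta_2]$. After multiplication by $\alpha$, the pair satisfies $I\preceq W\preceq\kappa I$.

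By Theorem 2.2 and the Bauer–Fike theorem, its two preconditioned eigenvalues are simple, depend continuously on $\eta$, and satisfy

$$\lambda_\pm(\eta)=\eta\big(\zeta_\pm+O(\eta+\delta_2/\eta)\big).$$

Include both curves in $E$. After enlarging $C$, every circle of radius $\rho\in[C\delta_2,C^{-1}]$ meets them at arguments $\arg\zeta_\pm+O(\rho+\delta_2/\rho)$. Since $\Phi\le\pi$, we get $\Theta(\rho)\le2\pi-\Phi+C(\rho+\delta_2/\rho)$, and so

$$\pi/\Theta(\rho)\ge2\theta-C(\rho+\delta_2/\rho)\qquad\text{for }C\delta_2\le\rho\le C^{-1}. \tag{15}$$

If $a=b$, then $2\theta=1/2$ and (15) is contained in (14).

The error term in (15) has bounded integral with respect to $d\rho/\rho$. Inserting (14) and (15) into (12) gives

$$\omega\le C\delta_1^{1/2}\delta_2^{2\theta-1/2}=C(\delta_1\delta_2)^\theta(\delta_1/\delta_2)^{1/2-\theta}\le C\kappa^{-\theta}.$$

If the range in (15) is empty, then $\delta_2$ is bounded below and (14) alone gives this estimate.

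For large $\kappa$, the set $E$ contains a fixed segment. Bernstein's growth inequality therefore gives $|P|\le e^{Ck}\max_E|P|$ on $|\lambda|=2$. By the two-constants theorem, $1=|P(0)|\le e^{Ck\omega}\max_E|P|$. This proves (13).

*Step 2.* Let $k=\lfloor(2C)^{-1}\kappa^\theta\log(1/\varepsilon)\rfloor$, with $C$ as in (13). Let $P_\star$ minimize $\max_E|P|$ over $\mathcal P_k$. Then $\max_E|P_\star|\ge\sqrt\varepsilon$.

We use the duality argument familiar from normal matrices [9]. By the characterization of best approximations [10], there are finitely many points $\lambda_j\in E$ at which $|P_\star|$ is maximal, and weights $\omega_j>0$ with sum one, for which $P_\star$ is orthogonal to $\lambda,\dots,\lambda^k$. Thus

$$\sum_j\omega_j|P(\lambda_j)|^2\ge\varepsilon\qquad\text{for all }P\in\mathcal P_k.$$

For each $j$, choose a pair having $\lambda_j$ as a preconditioned eigenvalue, with unit eigenvector $z_j$. Form the direct sum of these pairs and take $r=\bigoplus_j\sqrt{\omega_j}\,z_j$. Then $\|r\|=1$, and the $k$th GMRES residual has norm at least $\sqrt\varepsilon>\varepsilon$.

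*Step 3.* This residual is nonzero and $K$ is nonsingular, so $r,Kr,\dots,K^kr$ are linearly independent. The residual norm is therefore continuous in the shift near $\alpha$, and it exceeds $\varepsilon$ on a neighborhood of $\alpha$. Finitely many such neighborhoods cover $[0,\infty]$. The direct sum of the corresponding pairs has $N(\alpha,\varepsilon)>k$ for every $\alpha$, because the initial residual can be supported on the appropriate summand.

The left- and right-preconditioned matrices have the same block structure and the same eigenvalues in each block. Steps 2 and 3 apply to them without change. □

**Corollary 3.1** *For fixed $a,b$, the worst-case exponent of MHSS-preconditioned GMRES with the best fixed shift is exactly $\theta$. It is less than $1/2$ if and only if $a>0$ or $b<\infty$. It equals $1/4$ if and only if $a=b$.*

### 3.3 Regular pairs

The pairs in Theorem 2.2 couple modes whose scales are arbitrarily far apart. The following condition limits this coupling. For a unit vector $r$, put

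$$J(r)=\big(r^*T(W+T)^{-1}Wr\big)^{1/2}\big(r^*(W+T)^{-1}r\big)^{1/2}.$$

Both matrices in this expression are real symmetric and positive semidefinite. For $0<\sigma\le1$, call $(W,T)$ *$(\sigma,L)$-regular* if

$$|r^*TA^{-1}r|\le L\,(1+J(r))^{1-\sigma}\qquad\text{whenever }\|r\|=1. \tag{16}$$

For example, $\|TA^{-1}\|\le L$ implies (16) with $\sigma=1$. This holds with $L=1$ for commuting pairs.

The next proof works with the field of values of the inverse matrix, a device used for GMRES by Starke [13].

**Theorem 3.3** *Fix $a,b,\sigma,L$, and let $\theta_0\le1/3$ be given by (4). Every admissible $(\sigma,L)$-regular pair satisfies*

$$N(\alpha_\star,\varepsilon)\le C\kappa^{\theta_0}\log(1/\varepsilon).$$

*Proof* Let $\Sigma_0$ be the closed sector generated by the numbers $\bar\nu+\nu\tau$ with $a\le\tau\le b$. Its opening is $\Phi_0$. With $\alpha=\alpha_\star$ and $Z=W^{-1/2}TW^{-1/2}$, we have

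$$K^{-1}=\nu\alpha^{-1}(\alpha I+T)A^{-1}(\alpha I+W)=H+\nu(TA^{-1}+A^{-1}W),$$

where

$$H=\alpha W^{-1/2}(\bar\nu I+\nu Z)^{-1}W^{-1/2}+\alpha^{-1}W^{1/2}Z(\bar\nu I+\nu Z)^{-1}W^{1/2}.$$

For a unit vector $r$, put $\mu=r^*K^{-1}r$ and $\mu_0=r^*Hr$. The spectral theorem for $Z$ shows that $\bar\mu_0\in\Sigma_0$. Since $\operatorname{Re}(\bar\nu+\nu\tau)^{-1}\ge c/(1+\tau)$, it also gives

$$|\mu_0|\ge c\,\big(\alpha\,r^*(W+T)^{-1}r+\alpha^{-1}r^*T(W+T)^{-1}Wr\big)\ge2cJ(r)\ge J(r).$$

Transposition gives $r^*A^{-1}Wr=1-\nu^2\,\bar r^{\,*}TA^{-1}\bar r$, and $J(\bar r)=J(r)$. Hence (16) yields

$$|\mu-\mu_0|\le(2L+1)(1+|\mu_0|)^{1-\sigma}.$$

As $|\mu|\ge c$, this implies first $1+|\mu_0|\le C|\mu|$, and then $|\mu-\mu_0|\le C|\mu|^{1-\sigma}$. Consequently $\lambda=1/\mu$ satisfies $\angle(\lambda,\Sigma_0)\le C|\lambda|^\sigma$.

Together with Corollary 2.1, this places the reciprocals of all points of $F(K^{-1})$ in a set $E_\delta$ of Lemma 3.1, with $S=\Sigma_0$ and $\delta=1/(6\sqrt\kappa)$. Apply (10) to $X=K^{-1}$ and $\chi(\mu)=P(1/\mu)^j$. □

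For spectrally equivalent pairs, regularity follows from boundedness of $T$ in a slightly shifted scale of norms. The argument is a matrix version of Shneiberg's stability principle [12].

**Proposition 3.1** *Let $(W,T)$ be admissible with $0<a\le b<\infty$. Suppose that*

$$\|W^{t-1/2}TW^{-t-1/2}\|\le L_0$$

*for some $0<t\le1/2$ and $L_0\ge1$. Then the pair is $(\sigma,L)$-regular with $\sigma=t/(2L_0)$ and with $L$ depending only on $a$ and $b$.*

*Proof* Put $Z(\zeta)=W^\zeta ZW^{-\zeta}$. Its norm depends only on $\operatorname{Re}\zeta$, and $Z(-t)=Z(t)^T$. The three-lines theorem gives $\|Z(\zeta)\|\le L_0$ for $|\operatorname{Re}\zeta|\le t$. By the Schwarz lemma, $Z_1=Z(\sigma/2)$ satisfies $\|Z_1-Z\|\le L_0\sigma/t=1/2$.

Since $\|(I+\nu^2Z)^{-1}\|\le1$, we obtain $\|(I+\nu^2Z_1)^{-1}\|\le2$ and $\|Z_1(I+\nu^2Z_1)^{-1}\|\le3$. Now

$$TA^{-1}=W^{(1-\sigma)/2}Z_1(I+\nu^2Z_1)^{-1}W^{-(1-\sigma)/2}.$$

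For a unit vector $r$, Jensen's inequality gives

$$|r^*TA^{-1}r|\le3\big(\|W^{1/2}r\|\,\|W^{-1/2}r\|\big)^{1-\sigma}.$$

Finally, use $T(W+T)^{-1}W\succeq\frac a{1+a}W$ and $(W+T)^{-1}\succeq\frac1{1+b}W^{-1}$. □

## 4 Implementation aspects

The upper bounds measure the residual after multiplication by $(\alpha I+W)^{-1}$. With right preconditioning, GMRES minimizes the ordinary residual. Its matrix is a scalar multiple of $(\alpha I+W)K(\alpha I+W)^{-1}$, and $\alpha_\star I+W$ has condition number $\sqrt\kappa$. The upper bounds therefore hold for the ordinary residual with $\log(1/\varepsilon)$ replaced by $\log(\sqrt\kappa/\varepsilon)$.

Each upper bound comes from a fixed polynomial with $\|P(K)^3\|<1/2$. It therefore also holds for restarted GMRES on the split-preconditioned system, with restart length $3\deg P$. The shift $\alpha_\star$ does not depend on $a$, $b$ or the regularity constants.

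The PMHSS preconditioner [2] replaces $\alpha I$ by $\alpha V$ with $V$ real symmetric positive definite. This amounts to MHSS for the pair $(V^{-1/2}WV^{-1/2},V^{-1/2}TV^{-1/2})$. Congruence preserves (2), so Theorems 2.1 and 3.1 apply to the transformed system, with $\kappa$ the condition number of $V^{-1/2}WV^{-1/2}$.

## 5 Model problems

We apply the theory to the three test problems of [1]. No new computations are reported.

### 5.1 Example descriptions

Let $m\ge3$, $h=1/(m+1)$, $V=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$ and $D=I\otimes V+V\otimes I$. Common scalar factors are omitted.

**Example 5.1** (Padé time stepping) Here $W=h^{-2}D+(3-\sqrt3)h^{-1}I$ and $T=W+2\sqrt3\,h^{-1}I$. The condition number $\kappa$ is of order $m$.

**Example 5.2** (Structural dynamics) Here $W=h^{-2}D-\pi^2I$ and $T=0.02\,h^{-2}D+10\pi I$. The condition number is of order $m^2$.

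**Example 5.3** (Different boundary conditions) Here $T=D$ and $W=10D-G$, where $G=10\,I\otimes B+B\otimes I$ and $B=e_1e_m^T+e_me_1^T$. These matrices do not commute, and $\kappa$ is of order $m^2$.

### 5.2 Iteration bounds

**Theorem 5.1** *In Examples 5.1, 5.2 and 5.3, respectively, $N(\alpha_\star,\varepsilon)/\log(1/\varepsilon)$ is $O(m^{1/4})$, $O(m^{1/2})$ and $O(m^{2/3})$.*

*Proof* In the first two examples, $T=\tau_0W+\tau_1I$ with $\tau_0$ fixed and $0\le\tau_1\le C\gamma_{\min}$. So $K(\alpha_\star)$ is normal. Let $S$ be the ray through $\bar\nu+\nu\tau_0$. The eigenvalue $\lambda$ corresponding to $\gamma\in\operatorname{sp}(W)$ satisfies $|\lambda|\le C\gamma/\alpha_\star$, and hence

$$\angle(\lambda,S)\le\tau_1/\gamma\le C\kappa^{-1/2}/|\lambda|.$$

Corollary 2.1 and Lemma 3.1 with $\psi=0$ give $O(\kappa^{1/4}\log(1/\varepsilon))$ steps.

For Example 5.3 we verify (16) with $\sigma=1/2$. Let $B_0=e_1e_1^T+e_me_m^T$, so that $\pm B\preceq B_0\preceq V$. Then

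$$10\,I\otimes(V-B_0)+9\,V\otimes I\preceq W\preceq20\,T. \tag{17}$$

Thus $a=1/20$ and $b=\infty$ are valid bounds, and both $W$ and $T$ are at least $C^{-1}m^{-2}I$. For a unit vector $r$ we also get

$$\|W^{1/2}r\|\,\|T^{-1/2}r\|\le21\,J(r). \tag{18}$$

Define a boundary seminorm by $|x|_\partial^2=x^*(I\otimes B_0+B_0\otimes I)x$. It satisfies $|x|_\partial^2\le x^*Tx$ and $|x^*Gy|\le10|x|_\partial|y|_\partial$.

Let $v$ be a sequence of length at least $m$, with difference sequence $v'$. Telescoping $|v_j|^2$ and averaging shows that each end value satisfies

$$|v_{\rm end}|^2\le\|v\|^2/m+2\|v\|\,\|v'\|.$$

Apply this on every grid line, first to $r$, and then to the difference sequence of $y=T^{-1}r$ extended by zero boundary values. Sum over the lines, using (17) and $\|(I\otimes V)y\|,\|(V\otimes I)y\|\le\|Ty\|=1$. The terms with the factor $1/m$ are absorbed by the lower bounds on $W$ and $T$. The result is

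$$|r|_\partial^2\le C\|W^{1/2}r\|,\qquad |y|_\partial^2\le C\|T^{-1/2}r\|. \tag{19}$$

Since $A=(10+\mathrm i)T-G$, we can write $(10+\mathrm i)A^{-1}r=y+e$ with $Ae=Gy$. Then

$$|e|_\partial^2\le e^*Te\le|e^*Ae|\le10|e|_\partial|y|_\partial,$$

so $|A^{-1}r|_\partial\le C|y|_\partial$. The identity $(10+\mathrm i)TA^{-1}=I+GA^{-1}$, with (18) and (19), now gives

$$|r^*TA^{-1}r|\le C(1+|r|_\partial|y|_\partial)\le C(1+J(r))^{1/2}.$$

Theorem 3.3 completes the proof. □

**Table 2** MHSS-preconditioned full GMRES counts from [1, Tables 3, 5, 7], and growth exponents in $m$

| Example | Counts for $m=16,32,64,128,256$ | Observed, $m=16$ to $256$ | From the bound in [1] | Theorem 5.1 |
|---|---|---|---|---|
| 5.1 | 14, 17, 20, 24, 29 | 0.26 | $1/2$ | $1/4$ |
| 5.2 | 14, 19, 27, 40, 58 | 0.51 | $1$ | $1/2$ |
| 5.3 | 25, 32, 46, 66, 95 | 0.48 | $1$ | $2/3$ |

The runs in Table 2 used tuned shifts and particular right-hand sides, so the comparison is only indicative. The proved exponents agree with the observed growth in the first two examples. In the third, we improve the exponent from $1$ to $2/3$, but we do not prove the value $1/2$ suggested by the data.

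## 6 Concluding remarks

For each fixed pair of bounds (2), we have found the exact sector of the MHSS-preconditioned matrix and the exact worst-case exponent of GMRES with the best fixed shift. Whenever $a<b$, noncommutativity raises this exponent. The regularity condition (16) removes the increase.

The proofs in Sects. 2 and 3 also apply with $\nu=1$ and $A=W+\nu^2T=W+T$. In that case $K(\alpha)$ is the matrix preconditioned by the Peaceman–Rachford (ADI) splitting. Only the two openings change. The argument of $1-\tau+2\mathrm ic\sqrt\tau$ becomes $2\arctan\sqrt\tau$, and $\Sigma_0$ becomes the positive axis, so that

$$\Phi=2\big(\arctan\sqrt b-\arctan\sqrt a\big),\qquad \Phi_0=0.$$

Single-shift ADI-preconditioned GMRES therefore has the exact worst-case exponent $\pi/(4\pi-2\Phi)$ on the class (2), with this value of $\Phi$. For uniformly regular pairs it needs only $O(\kappa^{1/4})$ steps per digit, whether or not $W$ and $T$ commute.
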